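\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Prior-Free Revenue Guarantees for the Gini\\ Initial Coin Offering Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gini mechanism of Guo, Wang and Sakurai sells a coin at a single price, subject to a cap $g$ on the Gini index of the allocation. Its revenue guarantee is a limit theorem, without a rate, for i.i.d.\ bounded valuations and a constant minimum winner number $m$. We prove a guarantee that holds in every finite market. We study pure Nash equilibria in which an agent who values the coin above the price resolves indifference by reporting more of her budget. For arbitrary types and arbitrary allowed winner numbers, every such equilibrium earns at least a $1-\frac1{d+1}-\frac1{g(1-g)m}$ fraction of the first-best revenue that survives the worst deletion of $d$ agents. A refined bound tends to $1$ as $d$ grows, uniformly in $m$. If all winner numbers from $m$ upward are allowed, and the first-best winner number minus $m$ tends to infinity, then the worst limiting ratio to the full first-best revenue is exactly $\sqrt{1-g}$. In the original i.i.d.\ model, when valuations have tail exponent $\alpha$ at their upper bound, the revenue loss with $n$ agents is $O(n^{-1/(1+\alpha)})$ almost surely. For $g\ge1/2$, exact equilibria eventually exist in that model and attain this rate.
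\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design; Initial Coin Offering; Gini Index; Price of Anarchy

\section{Introduction}

The issuer in an Initial Coin Offering (ICO) wants to raise money, and also wants to keep a few large investors, or whales, from owning most of the tokens. Guo, Wang and Sakurai~\cite{GWS} proposed the \emph{Gini mechanism} for this purpose. Agents report only budgets. The mechanism chooses a number of winners from a set $K$, and charges the highest price at which the coin can be sold with Gini index at most $g$.

Their main result~\cite[Theorem~2]{GWS} says that the equilibrium revenue converges almost surely to the first-best revenue as the number $n$ of agents grows. It assumes i.i.d.\ types, bounded valuations, and $K=\{m,\ldots,n\}$ with $m$ constant. In that model a constant number of agents can eventually buy the whole coin at almost the highest possible valuation. The theorem does not cover a finite market, or a market in which the money must come from a large crowd. It also does not cover the experiments of~\cite{GWS}, where at least half of the agents must win.

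When everybody wins and the Gini cap is slack, the mechanism coincides with Kelly's proportional allocation~\cite{Kelly}. Johari and Tsitsiklis~\cite{JT} determined the worst-case welfare of that mechanism, and Caragiannis and Voudouris~\cite{CV} its worst-case liquid welfare under budgets. Caragiannis, Fotakis and Skoulakis~\cite{CFS} compare the revenue of a family of proportional mechanisms with that of VCG. The result closest in form to our first theorem is due to Nguyen and Vojnovi\'c~\cite{NV}. They show that a seller who chooses discriminatory weights earns $d/(d+1)$ of a price discrimination benchmark with $d$ users excluded. We borrow the idea of a weakened benchmark from them and from competitive auctions~\cite{GHKSW}. Br\^anzei et al.~\cite{BFMZ} measure competition among budgeted buyers by the largest market share, as we do in one of our results. None of these works constrains inequality. With that constraint, an agent with a tiny share can control the price, and the set of winners can jump when one report changes.

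We leave the Gini mechanism unchanged and strengthen its guarantee. All results concern pure Nash equilibria in which an agent who values the coin above the price resolves indifference by reporting more of her budget (Definition~\ref{def:eq}). The proof in~\cite{GWS} also has indifferent agents max out, and some selection rule is unavoidable.

\begin{itemize}
\item \textbf{Every market.} For all types, all $K$ and all $d$, the revenue is at least
\[
\Bigl(1-\frac1{d+1}-\frac1{g(1-g)\min K}\Bigr)\OPT_{-d},
\]
where $\OPT_{-d}$ is the first-best revenue after the worst deletion of $d$ agents. A refined factor tends to $1$ as $d\to\infty$, uniformly in $K$ (Theorem~\ref{thm:main}). For rational $g$, the term $1/(d+1)$ cannot be reduced.

\item \textbf{The exact worst case.} Let $K=\{m,\ldots,n\}$, and let the first-best winner number minus $m$ tend to infinity. Then the worst limiting ratio to the full first-best revenue is exactly $\sqrt{1-g}$. The ratio tends to $1$ if the largest first-best share also vanishes (Theorem~\ref{thm:sqrt}). No distribution is involved.

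\item \textbf{Random markets.} We recover the limit theorem of~\cite{GWS} and allow an agent's valuation and budget to be correlated. We also cover a minimum winner number linear in $n$ under a unique-quantile condition, unbounded valuations with bounded budgets, and integrable budgets scaled by $1/n$ (Theorem~\ref{thm:iid}).

\item \textbf{The rate.} In the model of~\cite{GWS}, suppose that $\Pr[v\ge U-t]\sim At^\alpha$ at the upper bound $U$. Then the loss is $O(n^{-1/(1+\alpha)})$ almost surely. If $g>\alpha/(1+2\alpha)$, exact equilibria eventually exist and attain this rate (Theorem~\ref{thm:rate}).
\end{itemize}

We do not claim that an equilibrium exists in every market. Our analysis rests on a closed formula for the price. The formula also shows that the derivative bound behind the original proof~\cite[Proposition~8]{GWS} is false in general, so we prove everything we need directly.

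\section{Model Description}

One divisible coin is offered to $n$ agents. Agent $i$ has a valuation $v_i\ge0$ and a true budget $B_i\ge0$. An outcome is a spending vector $c\ge0$. Its total $p=|c|=\sum_ic_i$ is both the price and the revenue. Agent $i$ gets the share $c_i/p$ and the utility $c_i(v_i/p-1)$, or $-\infty$ if $c_i>B_i$. If $c=0$, the sale fails and all utilities are $0$.

Fix the Gini cap $g\in(0,1)$ and a nonempty set $K\subseteq\{1,\ldots,n\}$. Throughout,
\[
\gamma=1-g,\qquad m=\min K,\qquad \delta_k=\gamma k+1-\lceil\gamma k\rceil\in(0,1].
\]
Thus $\delta_k$ is the distance from $\gamma k$ to the largest integer strictly below it. We write $c_{(1)}\ge c_{(2)}\ge\cdots$ for the sorted entries of a vector, and set
\[
Q(c)=\sum_{i,j}\min\{c_i,c_j\}=\sum_r(2r-1)c_{(r)}.
\]
The Gini index for $k$ winners~\cite[Definition~1]{GWS} equals $1-Q(c)/(k|c|)$. As in that definition, a winner may have share zero. We therefore call $c$ \emph{$k$-feasible} if it has at most $k$ positive entries and
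\[
Q(c)\ge\gamma k|c|.
\]
We call $c$ \emph{feasible} if it is $k$-feasible for some $k\in K$.

The function $Q$ is nondecreasing and concave. Lowering $d$ entries of $c$ reduces $Q$ by at most $2d|c|$. If $c$ has $N$ positive entries, then $Q(c)\le N|c|$, with equality for an equal split. So a nonzero $k$-feasible vector has at least $\gamma k$ positive entries, and an equal split among $N$ agents is $k$-feasible whenever $\gamma k\le N\le k$.

\begin{definition}[First-best revenue]
$\OPT$ is the largest total of a feasible vector $c\le B$ such that $v_i\ge|c|$ whenever $c_i>0$. A maximizer is a first-best vector. $\OPT_{-d}$ is the smallest value of $\OPT$ obtainable by setting at most $d$ budgets to zero, with $K$ unchanged.
\end{definition}

\section{Formal Mechanism Description}

Let $b\ge0$ be the reported budgets. For a winner number $k$, take the $k$ highest reports, with ties broken by a fixed order. Under a spending cap $C$, these agents spend $\min\{b_i,C\}$ and the others spend nothing. Let $C_k\in[0,\infty]$ be the largest cap for which this vector is $k$-feasible, and let $P_k(b)$ be the resulting total. The price is
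\[
P(b)=\max_{k\in K}P_k(b),
\]
and the mechanism uses the largest maximizing $k$. The first proposition confirms that this is the price-maximizing mechanism of~\cite{GWS}, and gives the price explicitly. For integers $1\le s<\gamma k$, define
\[
S_k(b)=\sum_{r=1}^kb_{(r)},\qquad
L_{k,s}(b)=\frac1{\gamma k-s}\sum_{r=s+1}^k(2r-s-1)b_{(r)}.
\]

\begin{proposition}\label{prop:formula}
$P_k(b)$ is the largest total of a $k$-feasible vector $c\le b$, and
\[
P_k(b)=\min\Bigl\{S_k(b),\ \min_{1\le s<\gamma k}L_{k,s}(b)\Bigr\}.
\]
If $C_k=\infty$, then $P_k(b)=S_k(b)$. Otherwise the number $s$ of reports above $C_k$ satisfies $1\le s<\gamma k$, and $P_k(b)=L_{k,s}(b)$. Moreover, any $d$ entries of a $k$-feasible vector $c$ sum to at most $(g+d/k)|c|$.
\end{proposition}

\begin{proof}
Let $c$ be $k$-feasible. Chebyshev's sum inequality gives $\sum_{r\le s}(2r-1)c_{(r)}\le s\sum_{r\le s}c_{(r)}$. Hence
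\begin{equation}\label{eq:piece}
(\gamma k-s)|c|\le Q(c)-s|c|\le\sum_{r=s+1}^k(2r-s-1)c_{(r)}.
\end{equation}
If $c\le b$, it follows that $|c|\le L_{k,s}(b)$ for all $1\le s<\gamma k$. Also $|c|\le S_k(b)$. It remains to show that the mechanism attains one of these upper bounds.

This is clear if $C_k=\infty$. Otherwise some number $s\ge1$ of the top $k$ reports exceed $C_k$. For caps $C$ at or slightly above $C_k$, the quantity $Q(c)-\gamma k|c|$ is affine in $C$ with slope $s(s-\gamma k)$. It is nonnegative at $C_k$ and negative just above. So it vanishes at $C_k$, and $s<\gamma k$. In particular $s<k$, so no other report exceeds $C_k$. The top $s$ spendings are equal, so both inequalities in~\eqref{eq:piece} are tight and $P_k(b)=L_{k,s}(b)$.

The last claim is trivial for $d\ge\gamma k$. Otherwise take $s=d$ in~\eqref{eq:piece}. The weights on the right increase and have average $k$. Chebyshev's inequality gives $(\gamma k-d)|c|\le k\sum_{r>d}c_{(r)}$, which is the claim.
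\end{proof}

Thus $P_k$ and $P$ are continuous and nondecreasing. Also, \emph{if an agent raises her report from $y$ and the price strictly increases, then she spends more than $y$}. Otherwise the new spending vector would have been available before.

Proposition~8 of~\cite{GWS} asserts that $\partial P_k/\partial b_i\le(g+3)/(1-g)$ when the reports are positive and distinct. Take $g=1/2$, $k=n=10$ and
\[
b=(44,43,42,41,6,5,4,3,2,1).
\]
Then $C_k=38.5$, $s=4$ and $P_k(b)=175$. The derivative in the last report is $15$, while the asserted bound is $7$. In place of a constant bound on the derivative, we bound the derivative multiplied by the report.

\begin{proposition}\label{prop:impact}
Fix $b$, $k$ and an agent $i$ with $b_i=y>0$. Let $s$ be the number of reports above $C_k$. There is a number $w_k\in[0,2k/\delta_k]$ such that
\[
P_k(x,b_{-i})\le P_k(b)+w_k(x-y)\qquad\text{for all }x\ge y,
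\]
with the following properties.
\begin{itemize}
\item[(a)] If $C_k=\infty$, then $w_k=1$. If $y>C_k$, then $w_k=0$.
\item[(b)] If $y\le C_k<\infty$, then $w_ky\le2P_k(b)/(\gamma k-s)$.
\item[(c)] If $y\le C_k$ and at least $j>0$ reports lie in $[y,C_k]$, then $w_ky\le\bigl(\frac1j+\frac1{g\gamma k}\bigr)P_k(b)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $N$ be the number of reports that are at least $y$. Raising $b_i$ to $x$ increases the sorted reports by nonnegative amounts that sum to $x-y$. It leaves the ranks beyond $N$ unchanged. We bound the new price by the term of Proposition~\ref{prop:formula} that is tight at $b$.

If $C_k=\infty$, that term is $S_k$. So $w_k=1$ works, and (c) follows from $P_k(b)\ge\min\{j,k\}\,y$. If $y>C_k$, then $N\le s$. So $L_{k,s}$ does not change, and $w_k=0$ works.

Now let $y\le C_k<\infty$. Put $q=\gamma k$ and $R=\min\{N,k\}>s$. The weights of $L_{k,s}$ increase with the rank, so we may take
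\[
w_k=\frac{2R-s-1}{q-s}\le\frac{2k}{\delta_k}.
\]
Each of the top $R$ agents spends at least $y$, so $P_k(b)\ge Ry$. This gives (b). We also have
\[
(q-s)P_k(b)\ge y\sum_{r=s+1}^R(2r-s-1)=R(R-s)y.
\]
With $M=\max\{R,q\}-s$, the two lower bounds on $P_k(b)$ yield
\[
\frac{w_ky}{P_k(b)}\le\frac{2R-s}{RM}=\frac1M+\frac{R-s}{RM}\le\frac1{R-s}+\frac1q.
\]
In the last step, $(R-s)/(RM)=1/R$ if $R\ge q$, and $(R-s)/R\le(q-s)/q$ if $R<q$. Finally, $R-s\ge\min\{j,k-s\}\ge\min\{j,gk\}$, and $\frac1{gk}+\frac1{\gamma k}=\frac1{g\gamma k}$. This proves (c).
\end{proof}

\section{Equilibrium Revenue in Every Market}

A capped agent or a loser is often indifferent among many reports, and it matters how she chooses. For example, if $\gamma m>1$, the all-zero profile is a Nash equilibrium with no revenue, whatever the types. Proposition~10 and Theorem~2 of~\cite{GWS} treat an agent who wants to buy as reporting her full budget, even beyond the point where she is capped. We make this convention explicit.

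\begin{definition}[Equilibrium]\label{def:eq}
Agent $i$ \emph{holds back} at $b$ if $v_i>P(b)$ and $b_i<B_i$. An \emph{equilibrium} is a pure Nash equilibrium in which every agent $i$ who holds back is strictly worse off at every report in $(b_i,B_i]$.
\end{definition}

Reports above the true budget are allowed. Every agent can secure utility $0$, so an equilibrium price is at most $\OPT$.

\begin{proposition}\label{prop:dev}
Let agent $i$ hold back at an equilibrium $b$ with price $p$, and put $y=b_i$.
\begin{itemize}
\item[(a)] She spends exactly $y$, and $y>0$. Every report $x\in(y,B_i]$ leads to a price $p'>p$ and a spending $x'\in(y,x]$.
\item[(b)] If such a report satisfies $p'-p\le w(x'-y)$, then $1-wy/p\le p'/v_i$. One may take $w=w_k$, where $k$ is the winner number after the change.
\item[(c)] Some $k\in K$ satisfies $P_k(b)=p$, $\ k>\#\{j:b_j>y\}$, and $1-p/v_i\le w_ky/p$.
\end{itemize}
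\end{proposition}

\begin{proof}
(a) Suppose that a report $x\in(y,B_i]$ leaves the price at $p$. We show that her spending does not fall, which contradicts Definition~\ref{def:eq}. The old winner number still attains the price $p$. So if the winner number changes, it changes to a larger $k$ with $P_k(b)<p$, and then she must spend more than $y$. Suppose instead that it is unchanged and her spending falls. Then she was a winner, the set of winners is the same, and the cap has fallen. Nobody spends more than before, so the total falls, which is impossible.

Hence $p'>p$, and therefore $x'>y$. For $x$ close to $y$ we have $p'<v_i$, so the new report gives positive utility. Her equilibrium utility is therefore positive, and $p,y>0$. As $x\downarrow y$, her new utility tends to $y(v_i/p-1)$. So she already spends $y$ in equilibrium.

(b) The change is not profitable, so $v_i(x'/p'-y/p)\le x'-y$. On the other hand,
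\[
\frac{x'}{p'}-\frac yp=\frac{(x'-y)p-y(p'-p)}{pp'}\ge\frac{(x'-y)(p-wy)}{pp'}.
\]
Together these give the inequality. The new spending vector is $k$-feasible and bounded by $(x',b_{-i})$. So $p'\le P_k(x',b_{-i})\le p+w_k(x'-y)$.

(c) Let $x\downarrow y$ along a sequence on which the new winner number $k$ is constant. Continuity gives $P_k(b)=p$. Agent $i$ wins, so for $x$ close to $y$ every other agent reporting more than $y$ wins as well. The last inequality is the limit of (b).
\end{proof}

We can now show that few agents hold back when their valuations are well above the price. Define
\[
\eta_m(h)=\sup_{k\ge m}\ \min\Bigl\{\frac1h+\frac1{g\gamma k},\ \frac{2k}{\delta_kh}\Bigr\}.
\]

\begin{proposition}\label{prop:few}
If $h\ge1$ agents with valuations at least $V>0$ hold back at an equilibrium with price $p$, then $1-p/V\le\eta_m(h)$.
\end{proposition}

\begin{proof}
Among these agents, let $i$ have the lowest report $y$. Take $k$ from Proposition~\ref{prop:dev}(c), so that $1-p/V\le w_ky/p$. All $h$ agents spend their reports, so $hy\le p$. Hence $w_ky/p\le2k/(\delta_kh)$.

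Let $k^*$ be the winner number used at $b$. By the tie-breaking rule, $k^*\ge k$. If $C_{k^*}>C_k$, then some report exceeds $C_k$, and the vector for $k^*$ would have a strictly larger total than the vector for $k$. Both totals equal $p$, so $C_{k^*}\le C_k$. The $h$ reports are spent in full, so they lie in $[y,C_{k^*}]\subseteq[y,C_k]$. Proposition~\ref{prop:impact}(c) gives
\begin{equation}\label{eq:local}
1-\frac pV\le\frac1h+\frac1{g\gamma k}.
\end{equation}
The two bounds hold for the same $k\ge m$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
For all types, all $K$ and every integer $d\ge0$, the revenue $p$ of every equilibrium satisfies
\[
p\ \ge\ \bigl(1-\eta_m(d+1)\bigr)\OPT_{-d}\ \ge\ \Bigl(1-\frac1{d+1}-\frac1{g(1-g)m}\Bigr)\OPT_{-d}.
\]
Moreover, $\eta_m(h)\le\eta_1(h)$, the function $\eta_1$ depends only on $g$, and $\eta_1(h)\to0$ as $h\to\infty$.
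\end{theorem}

\begin{proof}
Let $V=\OPT_{-d}$, and assume $p<V$. Let $G$ be the set of agents with $v_i\ge V$ and $b_i<B_i$. They all hold back.

Suppose $|G|\le d$. Set their budgets to zero and take a first-best vector $c$ of the resulting market. Then $|c|\ge V$. An agent with $c_i>0$ has $v_i\ge V$ and is outside $G$, so $c_i\le B_i\le b_i$. Proposition~\ref{prop:formula} gives $p\ge|c|\ge V$, a contradiction. Hence $|G|\ge d+1$, and Proposition~\ref{prop:few} applies. The second inequality follows from the definition of $\eta_m$.

For the limit, fix $\epsilon>0$. Each $k>1/(g\gamma\epsilon)$ contributes at most $1/h+\epsilon$ to the supremum defining $\eta_1(h)$. The finitely many other $k$ contribute $O(1/h)$.
\end{proof}

\section{Comparison with the Full First-Best Revenue}

In this section $K=\{m,\ldots,n\}$, as in the theorem of~\cite{GWS}, but $m$ need not be constant. When a few agents spend less, a feasible vector can become infeasible. We first show that it can be repaired cheaply if there is room to drop a few winners.

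\begin{proposition}\label{prop:repair}
Let $c$ be $k$-feasible with total $\pi>0$, and let $d\ge1$ be an integer. Suppose that $m+5d/\gamma\le k\le n$ and $\lambda:=32d/(g\gamma k)<1$. Then there are an integer $\tilde k\in[k-5d/\gamma,k]$ and a number $\tilde\pi\in[(1-\lambda)\pi,\pi]$ such that
\[
P(b)\ \ge\ \min\{\tilde\pi,S_{\tilde k}(b)\}\ \ge\ \tilde\pi-\sum_j(c_j-b_j)^+
\]
for every profile $b$ in which at most $d$ agents have $b_j<c_j$.
\end{proposition}

\begin{proof}
We construct $\tilde k$ and a vector $\tilde c\le c$ with at most $\tilde k$ positive entries, with total $\tilde\pi\ge(1-\lambda)\pi$, and with
\begin{equation}\label{eq:slack}
Q(\tilde c)\ge\gamma\tilde k\tilde\pi+2d\pi.
\end{equation}
Put $\ell=\lceil4d/\gamma\rceil$ and $z=\gamma\pi/(4k)$. Note that $\ell\le5d/\gamma<gk/2$.

If $c_{(k-\ell+1)}\le z$, keep only the top $\tilde k=k-\ell$ entries. The total falls by at most $\ell z\le\lambda\pi$, and $Q$ falls by at most $2k\ell z=\gamma\ell\pi/2$. So $Q(\tilde c)\ge\gamma\tilde k\pi+\gamma\ell\pi/2$, which implies~\eqref{eq:slack}.

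Otherwise let $e$ be the vector equal to $z$ on the top $k-\ell$ entries of $c$, and to $0$ elsewhere. Then $e\le c$, and
\[
Q(e)-\gamma k|e|=z(k-\ell)(gk-\ell)\ge g\gamma k\pi/16.
\]
Take $\tilde k=k$ and $\tilde c=(1-\lambda)c+\lambda e$. Concavity of $Q$ gives~\eqref{eq:slack}.

Given $b$, let $\hat c$ be the entrywise minimum of $\tilde c$ and $b$. At most $d$ entries are lowered, so $Q(\hat c)\ge\gamma\tilde k\tilde\pi$. Also,
\[
\tilde\pi-\sum_j(c_j-b_j)^+\le|\hat c|\le\min\{\tilde\pi,S_{\tilde k}(b)\}.
\]
Assign the sorted entries of $\hat c$ to the $\tilde k$ highest reports. This is possible because $\hat c_{(r)}\le b_{(r)}$. Then raise the entries toward those reports until the total is $\min\{\tilde\pi,S_{\tilde k}(b)\}$. Since $Q$ does not fall and the total is at most $\tilde\pi$, the result is $\tilde k$-feasible. Proposition~\ref{prop:formula} completes the proof.
\end{proof}

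Any substantial loss must therefore come from whales who hold back. The Gini cap limits their joint first-best share to about $g$. The main step in the next proof is to show that such a whale still spends as much as she would under proportional allocation at the same price. This needs a large deviation as well as an infinitesimal one.

\begin{theorem}\label{thm:sqrt}
Fix $g$, and consider any sequence of markets with $K=\{m,\ldots,n\}$ and $\OPT>0$. Suppose that each has a $k^\circ$-feasible first-best vector $c^*$, where $k^\circ\in K$ and $k^\circ-m\to\infty$. Let $p$ be the revenue of any equilibrium in each market. Then
\[
\liminf\frac p{\OPT}\ge\sqrt{1-g}.
\]
If in addition $\max_ic_i^*/\OPT\to0$, then $p/\OPT\to1$.
\end{theorem}

Proposition~\ref{prop:tight2} shows that $\sqrt{1-g}$ is the best possible constant for every $g$.

\begin{proof}
Scale each market so that $\OPT=1$. Consider any subsequence on which $p\to p_0<1$. All statements below are for sufficiently late markets in it. Fix $d\ge1$ with $\eta_1(d+1)<1-p_0$. By Proposition~\ref{prop:few}, the set $G=\{j:v_j\ge1,\ b_j<B_j\}$ has at most $d$ members. Every other agent has $b_j\ge c^*_j$.

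Apply Proposition~\ref{prop:repair} to $c^*$. We obtain $\tilde k-m\to\infty$ and $\tilde\pi\to1$. Since $p<\tilde\pi$,
\begin{equation}\label{eq:whales}
p\ \ge\ S_{\tilde k}(b)\ \ge\ 1-\sum_{j\in G}(c^*_j-b_j)^+-o(1).
\end{equation}
If $\max_jc^*_j\to0$, this contradicts $p_0<1$, which proves the second assertion.

In general, Proposition~\ref{prop:formula} gives $\sum_{j\in G}c^*_j\le g+o(1)$, so $p_0\ge\gamma>0$. By~\eqref{eq:whales}, some $i\in G$ has
\[
c^*_i-b_i\ge(1-p_0)/d-o(1).
\]
Put $y=b_i$. We claim that $y\ge p(1-p)$. Given the claim, \eqref{eq:whales} yields $p\ge\gamma+p(1-p)-o(1)$. So $p_0^2\ge\gamma$, as required.

To prove the claim, take $k$ from Proposition~\ref{prop:dev}(c). Then $P_k(b)=p$ and $1-p\le w_ky/p$. If $C_k=\infty$, then $w_k=1$ and the claim holds. Suppose instead that $C_k<\infty$ along a further subsequence. We find a profitable deviation for $i$.

\emph{Her current share vanishes.} Let $s$ be the number of reports above $C_k$. We have $S_k(b)>p\ge S_{\tilde k}(b)$, so $k>\tilde k\to\infty$. Since $w_k>0$, we have $y\le C_k$. Proposition~\ref{prop:impact}(b) gives $\gamma k-s\le2/(1-p)$, so $s\to\infty$. From $p=L_{k,s}(b)$,
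\[
p-sC_k=\sum_{r=s+1}^kb_{(r)}\le\frac{(\gamma k-s)p}{s+1}\to0.
\]
Thus $sC_k\to p_0$ and $y\le C_k\to0$.

Fix a constant $x$ with $0<x<\min\{(1-p_0)/d,\ gp_0\}$. Then $y<x\le B_i$ and $p_0+x<1$. Let $i$ report $x$. Denote the new profile, price and winner number by $b'$, $p'$ and $k'$, and her new spending by $x'\le x$.

\emph{The new price is at least $sC_k+x$.} Agent $i$ is not among the $s$ agents whose original reports exceed $C_k$. If $s<\tilde k$, then $S_{\tilde k}(b')\ge sC_k+x$. Also $\tilde\pi>sC_k+x$, so Proposition~\ref{prop:repair}, applied to $c^*$ and $b'$, gives the bound. If $s\ge\tilde k$, then $s+1\in K$. Let those $s$ agents spend $C_k$ each, and let $i$ spend $x$. This vector has $Q\ge s^2C_k$. It is $(s+1)$-feasible because $s^2C_k/(s+1)\to p_0>\gamma(p_0+x)$.

\emph{The new price is at most $(1+o(1))(p+x')$.} If $k'\le\tilde k$, then $p'-x'\le S_{\tilde k}(b)\le p$. If $k'>\tilde k$, apply Proposition~\ref{prop:repair} to the new spending vector, with one exceptional agent and the old profile $b$. It gives $p\ge(1-o(1))p'-x'$.

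The two bounds force $x'\to x$ and $p'\to p_0+x<1$. Since $v_i\ge1$, her new utility is at least $v_i(1-p')x'/p'$, which is at least a positive constant times $v_i$. Her equilibrium utility is at most $v_iy/p=o(v_i)$. This contradiction proves the claim.
\end{proof}

\section{Equilibrium Revenue in Random Markets}

Let $(v_1,B_1),(v_2,B_2),\ldots$ be i.i.d.\ copies of a pair $(v,B)$ with an arbitrary joint distribution. Market $n$ consists of the first $n$ agents and has allowed winner numbers $K_n$. Put
\[
T(z)=\Pr[v\ge z,\ B>0].
\]
We write $p_n$ for an equilibrium revenue in market $n$. Statements about $p_n$ hold uniformly over the equilibria, along the markets that have one.

\begin{theorem}\label{thm:iid}
With probability $1$, $p_n/\OPT_n\to1$ under each of the following conditions.
\begin{itemize}
\item[(a)] There are $k_n\in K_n$ with $k_n\to\infty$ such that $k_n/n$ and $(\min K_n)/n$ tend to the same $\kappa\in[0,1]$. There is also $z^*\in(0,\infty)$ such that $T(z)>\gamma\kappa$ for all $z<z^*$, while every $z>z^*$ has $T(z)<\gamma\kappa$ or $T(z)=0$. In this case both revenues tend to $z^*$.
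\item[(b)] $K_n=\{m,\ldots,n\}$ with $m$ constant, $B$ is bounded, and $T(z)>0$ for all $z$.
\item[(c)] $K_n=\{m,\ldots,n\}$ with $m$ constant, the budgets in market $n$ are scaled to $B_i/n$, $\mathbb E[B]<\infty$, and $T(z)>0$ for some $z>0$.
\end{itemize}
\end{theorem}

The model of~\cite[Theorem~2]{GWS} is the special case of (a) with $v$ and $B$ independent, $\kappa=0$, $k_n=\lceil\sqrt n\rceil$, and $z^*$ the upper bound on the valuations. The sets $K_n$ used in their experiments correspond to $\kappa=1/2$.

\begin{proof}
(a) Fix $d$ and a rational $z\in(0,z^*)$. Choose $\beta>0$ with $\Pr[v\ge z,B\ge\beta]>\gamma\kappa$. By the strong law, eventually at least $\lceil\gamma k_n\rceil+d$ agents have $v_i\ge z$ and $B_i\ge\beta$. After any $d$ deletions, split the total $z$ equally among $\lceil\gamma k_n\rceil$ of them. This vector is $k_n$-feasible and eventually affordable. So $\OPT_{-d}\ge z$, and Theorem~\ref{thm:main} gives $\liminf p_n\ge(1-\eta_1(d+1))z$. Let $d\to\infty$ and $z\uparrow z^*$.

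For a rational $z>z^*$, eventually fewer than $\gamma\min K_n$ agents have $v_i\ge z$ and $B_i>0$. Then $p_n\le\OPT_n<z$.

(b) For each $z$ there is $\beta>0$ such that infinitely many agents have $v_i\ge z$ and $B_i\ge\beta$. Equal splits show that $\OPT_n\to\infty$. As budgets are bounded, the largest first-best share tends to $0$. The number of first-best winners therefore tends to infinity, and Theorem~\ref{thm:sqrt} applies.

(c) For some $z,\beta>0$, a positive fraction of the agents have $v_i\ge z$ and $B_i\ge\beta$. An equal split among them keeps $\OPT_n$ bounded away from $0$. The finite mean gives $\max_{i\le n}B_i/n\to0$ almost surely. Conclude as in (b).
\end{proof}

For a sharp rate with constant $m$, we improve Proposition~\ref{prop:few} when the agent with the lowest report can afford to double it.

\begin{proposition}\label{prop:double}
Let $K=\{m,\ldots,n\}$ and $\Lambda=4m/\delta_m+8/(g\gamma^2)$. Suppose that $h\ge1$ agents with valuations at least $V>0$ and budgets at least $2p/h$ hold back at an equilibrium with price $p$. Then $1-p/V\le\Lambda/h$.
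\end{proposition}

\begin{proof}
Among these agents, let $i$ have the lowest report $y\le p/h$. Suppose first that more than $h/2$ of them report more than $y$. Then the number $k$ of Proposition~\ref{prop:dev}(c) exceeds $h/2$, and~\eqref{eq:local} suffices.

Otherwise at least $h/2$ reports equal $y$. Let $i$ report $2y\le B_i$. Denote the new winner number, price and spending of $i$ by $k$, $p'$ and $x'$. For any $w\ge0$ with $p'-p\le w(x'-y)$ we have $p'\le p+wy$. So Proposition~\ref{prop:dev}(b) gives
\[
1-p/V\le wy/p+wy/v_i\le2wy/p.
\]
It remains to find such a $w$ with $2wy/p\le\Lambda/h$.
\begin{itemize}
\item If $k=m$, take $w=w_m\le2m/\delta_m$.
\item If $k\ge\gamma h/4$, take $w=w_k$. By Proposition~\ref{prop:impact}(a) and (c), $wy/p\le2/h+4/(g\gamma^2h)$.
\item If $m<k<\gamma h/4$, then $2y<\gamma p'/(2k)$. The new cap is at least $p'/k$, so $x'=2y$. Deleting her spending lowers $Q$ by at most $4ky<\gamma p'$. The remaining vector is thus $(k-1)$-feasible, and it is bounded by $b$. So $p\ge p'-2y$, and $w=2$ works.\qedhere
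\end{itemize}
\end{proof}

To construct equilibria, we use the standard equilibrium condition for proportional allocation (see~\cite{JT,CV}). As long as the report vector is itself feasible, every agent spends her report. If the other reports sum to $p-b_i>0$, the utility of reporting $x$ is then $xv_i/(x+p-b_i)-x$. This function is strictly concave, or strictly decreasing if $v_i=0$. Differentiation shows that $b_i$ is its unique maximizer on $[0,B_i]$ when
\begin{equation}\label{eq:kelly}
b_i=\min\{B_i,\ p(1-p/v_i)^+\},
\end{equation}
where the right side is read as $0$ if $v_i=0$.

\begin{theorem}\label{thm:rate}
Let $K_n=\{m,\ldots,n\}$ with $m$ constant. Let $v$ and $B$ be independent, with $\Pr[B>0]>0$ and $v\le U$. Suppose that $\Pr[v\ge U-t]\sim At^\alpha$ as $t\downarrow0$, where $A,\alpha>0$. Put $t_n=n^{-1/(1+\alpha)}$. The following hold with probability $1$.
\begin{itemize}
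\item[(a)] $\OPT_n-p_n=O(t_n)$, uniformly over all equilibria.
\item[(b)] If $g>\alpha/(1+2\alpha)$, and in particular if $g\ge1/2$, then all sufficiently large markets have equilibria, which can be chosen so that
\[
\frac{\OPT_n-p_n}{t_n}\to u^*:=\Bigl(\frac{(1+\alpha)U}{A\Pr[B>0]}\Bigr)^{1/(1+\alpha)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Note that $nt_n^\alpha=1/t_n$ grows polynomially. By Chernoff bounds and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:count}
t_n\cdot\#\{i\le n:\ v_i\ge U-ut_n,\ B_i>\beta\}\ \to\ Au^\alpha\Pr[B>\beta]
\end{equation}
for all rational $u>0$ and $\beta\ge0$. By monotonicity this extends to all real $u>0$. Fix a rational $\beta>0$ with $\Pr[B>\beta]>0$, and let $m_0=\max\{m,\lceil U/\beta\rceil\}$. For each $u>0$, eventually $m_0$ agents are counted in~\eqref{eq:count}, and they can share the price $U-ut_n$ equally. Hence $\OPT_n=U-o(t_n)$.

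(a) Let $V=U-t_n$, and assume $p_n<V$. There are $N=\Theta(1/t_n)$ agents with $v_i\ge V$ and $B_i>\beta$. Fewer than $m_0$ of them report at least $\beta$, since otherwise $p_n\ge m_0\beta\ge U$. So at least $h=N-m_0$ of them hold back, and eventually $2p_n/h\le\beta$. Proposition~\ref{prop:double} gives $p_n\ge V(1-\Lambda/h)=U-O(t_n)$.

(b) Let $D_n(p)$ be the sum of the right sides of~\eqref{eq:kelly}. Take $p=U-ut_n$ with $u>0$ fixed. Then $p(1-p/v_i)^+=(1+o(1))(v_i-p)^+$ uniformly in $i$. Letting $\beta\downarrow0$ in~\eqref{eq:count} shows that only $o(1/t_n)$ agents have $v_i>p$ and $0<B_i\le ut_n$. They contribute $o(1)$ to the sum, with or without their budget limits. Therefore
\[
D_n(U-ut_n)\to A\Pr[B>0]\int_0^ur^\alpha\,dr=U\,(u/u^*)^{1+\alpha}.
\]
By continuity, $D_n(p)=p$ has a solution $p=U-(u^*+o(1))t_n$. Define $b$ by~\eqref{eq:kelly} at this $p$.

There are $\Theta(1/t_n)$ positive reports, each at most $U-p$. By~\eqref{eq:count}, after division by $U-p$ their empirical distribution converges to the law of a variable $Z\in[0,1]$ with $\Pr[Z>z]=(1-z)^\alpha$. With $Z'$ an independent copy, their Gini index tends to
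\[
1-\frac{\mathbb E\min\{Z,Z'\}}{\mathbb EZ}=1-\frac{1+\alpha}{1+2\alpha}=\frac\alpha{1+2\alpha}<g.
\]
Replacing any one report by any $x\le2(U-p)$ changes this index by $o(1)$, uniformly. So all these report vectors are feasible, and $P(b)=p$. Among the affordable reports in this range, $b_i$ is the unique best response by~\eqref{eq:kelly}. The unaffordable ones give utility $-\infty$. Any larger report makes the price at least $U$ and gives utility at most $0$. Every agent has nonnegative utility at $b$, and those who hold back have positive utility. Hence $b$ is an equilibrium, and it has the stated loss.
\end{proof}

For example, take uniform valuations and the cap $g=0.6$ used in the experiments of~\cite{GWS}. With constant $m$, the worst equilibrium then loses $\Theta(n^{-1/2})$.

\section{Worst-Case Examples}

The first example shows that the term $1/(d+1)$ in Theorem~\ref{thm:main} cannot be reduced, however large $m$ is. For $d=0$ it shows that, without further assumptions, no positive fraction of $\OPT$ can be guaranteed.

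\begin{proposition}\label{prop:tight1}
For every rational $g$, every $m\ge1$ and every $d\ge0$, there is a sequence of markets with $K=\{m,n\}$ and equilibria such that $p/\OPT_{-d}\to1-\frac1{d+1}$.
\end{proposition}

\begin{proof}
Let $n\to\infty$ with $\gamma n$ an integer. Put
\[
s=\gamma n-1,\qquad h=d+1,\qquad y=\frac m{h(s+h)},\qquad \theta=\frac{s+1}{h(s+h)}.
\]
All valuations equal $V$, where $V=m/(1-\theta)$ if $h\ge2$ and $V=s$ if $h=1$. For large $n$ we have $m<V\le s$. Exactly $s+h$ agents have budget $1$, and the rest have budget $0$. After $d$ deletions, $\gamma n$ agents can still share the price $V$ equally. So $\OPT_{-d}=V$, and $m/V\to1-1/h$.

Of the agents with budget $1$, let $s$ report $1$ and let $h$ report $y$. The others report $0$. We show that this is an equilibrium with price $m$.

Suppose that one of the $h$ agents reports $x\ge y$, where $f(x):=m+(s+1)(x-y)\le s$. The cap $C=x+(h-1)(s+h)y/s$ lies in $[x,1)$ and gives a vector with total $f(x)=L_{n,s}(x,b_{-i})$. Its top $s$ entries are equal, so the right inequality in~\eqref{eq:piece} is an equality. Hence $Q(c)=\gamma n|c|$, and $P_n=f(x)$. Since $P_m=m$, the mechanism uses $n$ winners, the price is $f(x)$, and she spends $x$. In particular, the price at $x=y$ is $m$.

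Her utility $x(V/f(x)-1)$ is positive at $y$. For $h\ge2$ it is strictly concave, with derivative $(1-\theta)V/m-1=0$ at $y$. For $h=1$ it equals $V/(s+1)-x$. Reports with $f(x)>s$ make the price at least $s\ge V$. So every increase makes her strictly worse off.

If any agent lowers her report, at least $m$ reports of $1$ remain, so the price stays at $m$. Either the outcome is unchanged, or her report is below her old spending and she buys less. If one of the $s$ agents raises her report, either the outcome is unchanged, or the price rises and she exceeds her budget. Agents with budget $0$ cannot gain.
\end{proof}

The second example has one large agent and many small ones, like the worst case of Johari and Tsitsiklis~\cite{JT}.

\begin{proposition}\label{prop:tight2}
For every $g$ and every fixed $m$, there are markets satisfying the hypotheses of the first assertion of Theorem~\ref{thm:sqrt}, and equilibria of them, with $p/\OPT=\sqrt{1-g}$.
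\end{proposition}

\begin{proof}
Let $n$ be large and let all valuations be $1$. One whale has budget $1$, and every other agent has budget $\gamma/(n-1)$. Suppose that the small agents spend their budgets and the whale spends $x\le g$. The Gini index over all $n$ agents is then $|x/(x+\gamma)-1/n|\le g$. Taking $x=g$ gives $\OPT=1$ with $k^\circ=n$.

Let the small agents report their budgets, and let the whale report $\sqrt\gamma-\gamma$. The price is $p=\sqrt\gamma$, and~\eqref{eq:kelly} holds for every agent. The whale's report is her unique best response in $[0,g]$ and gives her positive utility. Larger reports make the price at least $1$.

If a small agent reports anything up to twice her budget, the Gini index is $1-\sqrt\gamma+o(1)<g$, so the report vector stays feasible. By~\eqref{eq:kelly}, she cannot gain by reporting less. Reporting more raises the price, and therefore makes her exceed her budget.
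\end{proof}

\end{document}
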